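\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,top=3cm,bottom=3.5cm,left=2.5cm,right=2.5cm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\centerline{\Large\bf Resampling based on pseudo-populations:}
\smallskip
\centerline{\Large\bf asymptotic theory from two independent samples}

\bigskip

\centerline{Claude. Autonomous unpublished manuscript}

\bigskip

\centerline{\bf Abstract}

\medskip

In this paper, a short proof is given of the theorem of Conti, Marella, Mecatti and Andreis on resampling from pseudo-populations under high entropy designs. It rests on one observation: if two rejective samples are drawn independently, the units that belong to exactly one of them are split into two halves uniformly at random, whatever the inclusion probabilities are. This gives $(i)$ asymptotic normality, together with the limiting variance; $(ii)$ tightness; $(iii)$ the law of large numbers needed for the pseudo-population. No limit theorem of sampling theory, no approximation of inclusion probabilities and no result on negative dependence is used.

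\section{Introduction}
\label{sec:intro}

A classical way of adapting the bootstrap to survey data is to expand the sample into a pseudo-population, and to resample from it: cfr.\ \cite{gross}, \cite{holmberg}. Conti, Marella, Mecatti and Andreis \cite{cmma} gave a large sample justification of this method for high entropy designs with inclusion probabilities proportional to a size variable. Their main theorem (Proposition 5 in \cite{cmma}, which builds on their Propositions 1 and 3) says that the H\'ajek empirical process and its resampled version have the same Gaussian limit, and that the same is true for smooth functionals. The dependence between the size variable and the variable of interest is arbitrary.

The difficult part is a functional central limit theorem for rejective sampling. Existing proofs treat its two halves by different tools.

For {\em finite-dimensional convergence}, the usual tool is the theory of H\'ajek \cite{hajek64}, based on a delicate comparison between rejective and Poisson sampling. It is used in \cite{cmma}, as well as in \cite{conti}, \cite{bcc}, \cite{blr17}, \cite{pasquazzi}. A scalar central limit theorem for strongly Rayleigh designs, which include the rejective one (cfr.\ \cite{bj}), has recently been given in \cite[Theorem A.9]{fit}.

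For {\em tightness}, the sketch in \cite{cmma} follows \cite{conti}. In \cite{blr17}, tightness comes from bounds on correlations up to order four, which rely on the expansions in \cite{blr12}. In \cite{bcc} and \cite{pasquazzi}, which deal with general classes of functions, Hoeffding-type inequalities are combined with entropy conditions; it is remarked in \cite{pasquazzi} that the usual symmetrization does not apply to rejective sampling. Popov \cite{popov}, correcting \cite{hw}, does obtain a comparison with random signs, through negative association and the Bednorz--Lata\l a theorem. At a fixed sampling fraction, both \cite{blr17} and \cite{popov} require inclusion probabilities bounded away from zero, which is not assumed in \cite{cmma}.

In the present paper both halves are derived from one elementary lemma. Let $D$, $D'$ be the indicator vectors of two independent rejective samples. Given $D+D'$, the unequal weights cancel, and the non-zero entries of $D-D'$ are uniformly distributed signs with sum zero. Such signs differ little from independent ones. Jensen's inequality then gives a symmetrization inequality, and hence tightness. Moreover, if $T$, $T'$ are the values of a linear statistic in the two samples, then $T-T'$ is asymptotically normal and independent of $T+T'$, and this forces $T$ to be asymptotically normal. The parameters of the underlying Poisson design disappear at the first step, and never have to be compared with the inclusion probabilities.

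The separate devices are known. The cancellation of weights in a pair of configurations is the ``folding'' used for correlation inequalities, which goes back to Reimer: cfr.\ \cite{vdbg}, and \cite{vdbj} for weighted subsets of fixed size. The coupling of balanced and independent signs is the one of H\'ajek \cite{hajek60} for simple random sampling. The passage from $T\pm T'$ to $T$ imitates the proof of the Kac--Bernstein characterization of the normal law (cfr.\ \cite{kac}). Justifying a bootstrap by a limit theorem that holds along all suitably convergent sequences of populations is in the spirit of \cite{bf}. The contribution of this paper is to combine them into a limit theory for rejective sampling; to our knowledge, this has not been done before.

Section \ref{sec:assumptions} fixes the assumptions. Sections \ref{sec:df} and \ref{sec:param} state limit theorems for non-random sequences of populations. The main theorem is deduced from them in Section \ref{sec:resampling}, and Section \ref{sec:conclusions} concludes. The four lemmas, and the proofs that depend on them, are in the Appendix.

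\section{Assumptions and preliminaries}
\label{sec:assumptions}

A population consists of $N$ units, with values $y_i\in\RR$ and sizes $x_i>0$. A sampling design $P$ is the law of a vector $D\in\{0,1\}^N$ of inclusion indicators. All designs considered here satisfy
\begin{equation}
\sum_{i=1}^N D_i=n,\qquad \pi_i=E_P[D_i]=\frac{n x_i}{x_1+\dots+x_N}.
\label{eq:pips}
\end{equation}
The {\em rejective design} $P_R$ is the design satisfying \eqref{eq:pips} that has the form
\begin{equation}
P_R(D)\propto\prod_{i=1}^N p_i^{D_i}(1-p_i)^{1-D_i}\quad\text{on }\Big\{\sum_i D_i=n\Big\},
\label{eq:rej}
\end{equation}
for suitable $p_i\in(0,1]$, with $0^0=1$. Put $d_H(P,P_R)=\sum_D\big(\sqrt{P(D)}-\sqrt{P_R(D)}\big)^2$. By the Cauchy--Schwarz inequality,
\begin{equation}
\sup_B|P(B)-P_R(B)|\le d_H(P,P_R)^{1/2}.
\label{eq:tv}
\end{equation}

The assumptions are those of \cite{cmma}, with the same labels.
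\begin{itemize}
\item[A1.] The population size $N$ tends to infinity.
\item[A2.] The pairs $(y_i,x_i)$, $i\ge1$, are realizations of independent copies of a pair $(Y,X)$ with $X>0$. Probability and expectation under this model are written $\mathbb P$ and $\EE$, and $F(y)=\mathbb P(Y\le y)$.
\item[A3.] The design $P$ satisfies \eqref{eq:pips}.
\item[A4.] $n/N\to f\in(0,1)$.
\item[A5.] $d_H(P,P_R)\to0$, with $\mathbb P$-probability 1.
\item[A6.] $\EE[X^2]<\infty$ and $d=\EE[\Pi(1-\Pi)]>0$, where $\Pi=fX/\EE[X]$.
\end{itemize}
Throughout, $\EE[X^{-1}]<\infty$. This is implicit in \cite{cmma}, since $\EE[X^{-1}]$ appears in the limiting covariance. No continuity of $F$ is required. The design may also depend on further design variables, which are held fixed along with the population.

Only a few averages of the population will matter. Write
\[
\mu_N(g)=\frac1N\sum_{i=1}^N g(y_i,x_i),\qquad \mu(g)=\EE[g(Y,X)].
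\]
Let $Q$ consist of the rationals, the atoms of $F$ and $+\infty$, and let $\GG$ be the countable family of functions
\[
x^\alpha I_{(y\le q)},\quad x^\alpha I_{(y<q)},\quad x^{-1}I_{(x<1/m)}\qquad(\alpha=-1,0,1,2;\ \ q\in Q;\ \ m=1,2,\dots).
\]
They are non-negative and $\mu$-integrable, and they include the constant 1. A non-random sequence of populations (not necessarily nested), with designs satisfying \eqref{eq:pips}, is called {\em regular} if
\[
N\to\infty,\qquad n/N\to f,\qquad d_H(P,P_R)\to0,\qquad \mu_N(g)\to\mu(g)\ \text{ for all }g\in\GG .
\]
By the strong law of large numbers, under A1--A6 almost every sequence of populations is regular.

Along a regular sequence $\pi_i=c_Nx_i$, with $c_N\to f/\EE[X]$. As a consequence,
\begin{gather}
\frac1N\sum_{i=1}^N\pi_i^\alpha I_{(y_i\in J)}\to\EE[\Pi^\alpha I_{(Y\in J)}]\quad\text{uniformly over intervals }J,\quad\alpha=-1,0,1,2,
\label{eq:gc}\\
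\lim_{\delta\downarrow0}\ \limsup_N\ \frac1N\sum_{i:\,\pi_i<\delta}\frac1{\pi_i}=0 .
\label{eq:ui}
\end{gather}
Relation \eqref{eq:gc} is the Glivenko--Cantelli argument. Finitely many points of $Q$ cut the line into singletons and open intervals, the latter of arbitrarily small mass for the measure $\EE[X^\alpha I_{(Y\in\,\cdot\,)}]$. Convergence holds on each cell, and each $J$ lies between two unions of cells that differ by at most two open cells. Relation \eqref{eq:ui} holds because $\EE[X^{-1}I_{(X<1/m)}]\to0$ as $m\to\infty$.

Finally, let $\ell^\infty$ be the space of bounded functions on $[-\infty,+\infty]$ with the sup-norm. Two textbook facts will be used: cfr.\ \cite[Theorems 18.14 and 18.11]{vdv}. Our processes take finitely many values for each $N$, so that no question of measurability arises.
\begin{itemize}
\item[W1.] Processes $Z_N$ converge weakly in $\ell^\infty$ to a tight limit if their finite-dimensional laws converge and, for every $\delta>0$, there is a finite partition of $[-\infty,+\infty]$ such that the largest oscillation $O_N$ of $Z_N$ on a cell satisfies $\limsup_N \Pr(O_N\ge\delta)\le\delta$.
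\item[W2.] Let $Z_N$ converge weakly to a tight $Z$ in $\ell^\infty$. Let $\psi_N$, $\psi$ be maps from $\ell^\infty$ into a metric space such that, along any subsequence, $h_N\to h$ implies $\psi_N(h_N)\to\psi(h)$. Then $\psi_N(Z_N)$ converges weakly to $\psi(Z)$.
\end{itemize}

\section{Estimating the population distribution function}
\label{sec:df}

The population distribution function, its H\'ajek estimator and the H\'ajek process are
\[
F_N(y)=\frac1N\sum_{i=1}^NI_{(y_i\le y)},\qquad
\widehat F_H(y)=\frac{\sum_i D_i\pi_i^{-1}I_{(y_i\le y)}}{\sum_iD_i\pi_i^{-1}},\qquad
W_N^H=\sqrt n\,(\widehat F_H-F_N).
\]
For bounded measurable functions $g$, $h$ on $\RR$, define the bilinear form
\[
\Gamma(g,h)=\EE\Big[\frac{1-\Pi}{\Pi}\,g(Y)h(Y)\Big]-\frac1d\,\EE[(1-\Pi)g(Y)]\;\EE[(1-\Pi)h(Y)].
\]

\begin{proposition}
\label{prop:fclt}
Along every regular sequence, $W_N^H$ converges weakly, in $\ell^\infty$ and in the Skorokhod space $D[-\infty,+\infty]$, to a tight centred Gaussian process $W^H$ with covariance kernel
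\begin{equation}
C^H(y,t)=f\,\Gamma\big(I_{(\cdot\,\le y)}-F(y),\ I_{(\cdot\,\le t)}-F(t)\big).
\label{eq:kernel}
\end{equation}
In particular, under A1--A6 this holds conditionally on the population, with $\mathbb P$-probability 1.
\end{proposition}

\noindent{\bf Remark.} With $K_\alpha(y)=\EE[X^\alpha\mid Y\le y]$, expanding \eqref{eq:kernel} gives
\begin{align*}
C^H(y,t)={}&f\Big\{\frac{\EE[X]}fK_{-1}(y\wedge t)-1\Big\}F(y\wedge t)
-\frac{f^3}d\Big(1-\frac{K_1(y)}{\EE[X]}\Big)\Big(1-\frac{K_1(t)}{\EE[X]}\Big)F(y)F(t)\\
&-f\Big\{\frac{\EE[X]}f\big(K_{-1}(y)+K_{-1}(t)-\EE[X^{-1}]\big)-1\Big\}F(y)F(t).
\end{align*}
This is formula (14) of \cite{cmma}, except that the last $-1$ is printed there inside the round brackets. That is a misprint: it would give $C^H(+\infty,+\infty)=\EE[X]-f$, whereas $W_N^H(+\infty)=0$. The expression above agrees with the variance computed in Lemma 3 of \cite{cmma}. It also agrees with the printed kernel when $X$ is scaled so that $\EE[X]=f$, which does not change the design.

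\section{Estimating smooth population parameters}
\label{sec:param}

Let $\theta$ map $\ell^\infty$ into a normed space. It is Hadamard differentiable at $G$ if there is a continuous linear map $\theta'_G$ such that $(\theta(G+t_kh_k)-\theta(G))/t_k\to\theta'_G(h)$ whenever $h_k\to h$ and $0<t_k\to0$. As usual, it is {\em continuously} Hadamard differentiable at $F$ if this holds for all $G$ near $F$, and $\theta'_G(h)\to\theta'_F(h)$ for every $h$ as $G\to F$. In that case
\begin{equation}
\frac{\theta(G_k+t_kh_k)-\theta(G_k)}{t_k}\to\theta'_F(h)\qquad\text{whenever }G_k\to F,\ \ h_k\to h,\ \ 0<t_k\to0 .
\label{eq:had}
\end{equation}
Indeed, by the mean value inequality the two sides are at distance at most
\[
\sup_{0\le s\le1}\big\|\theta'_{G_k+st_kh_k}(h_k)-\theta'_F(h)\big\|.
\]
This tends to zero since, by the uniform boundedness principle, the norms $\|\theta'_G\|$ stay bounded along every sequence $G\to F$. Only \eqref{eq:had} will be used.

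\begin{proposition}
\label{prop:delta}
Let $\theta$ be continuously Hadamard differentiable at $F$. Along every regular sequence, $T_N^H=\sqrt n\,(\theta(\widehat F_H)-\theta(F_N))$ converges weakly to $\theta'_F(W^H)$.
\end{proposition}

\section{The resampling procedure and its basic properties}
\label{sec:resampling}

In this section the population is fixed, and $\Pr$ refers to the drawing of the sample and of the pseudo-population. The conditions below are required for $\mathbb P$-almost every sequence of populations.

\subsection{Phase 1: Building the pseudo-population}

Each sampled unit $i$ is replicated $N_i^*$ times, where $N_i^*$ is a random non-negative integer, and $N_i^*=0$ if $D_i=0$. The result is a population of size $N^*=\sum_iN_i^*$, with values $(y_k^*,x_k^*)$ and distribution function $F^*_{N^*}$. The conditions of \cite{cmma} are the following.
\begin{itemize}
\item[P1.] $E[N_i^*\mid D]=K_{1N}\,D_i/\pi_i$.
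\item[P2.] $\operatorname{Var}(N_i^*\mid D)\le K_{2N}\,D_i/\pi_i$.
\item[P3.] $|\operatorname{Cov}(N_i^*,N_j^*\mid D)|\le N^{-1}K_{3N}\,D_iD_j/(\pi_i\pi_j)$ for $i\ne j$.
\end{itemize}
Here $K_{1N}$, $K_{2N}$, $K_{3N}$ are non-negative functions of the sample and the population. The first tends to 1 in probability, and the other two are bounded in probability.

\subsection{Phase 2: Sampling from the pseudo-population}

A sample of size $n$ is drawn from the pseudo-population by a design $P^*$ with inclusion probabilities $\pi_k^*=nx_k^*/\sum_hx_h^*$. Let $P_R^*$ be the rejective design with the same inclusion probabilities. In \cite{cmma}, $P^*$ is required to satisfy the same assumptions as $P$. Only the following part of that requirement is needed.
\begin{itemize}
\item[A5$^*$.] With probability tending to 1, $P^*$ is defined (so that all $\pi_k^*\le1$), and $d_H(P^*,P_R^*)\to0$ in probability.
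\end{itemize}
Denote by $\omega=(D,N_1^*,\dots,N_N^*)$ the outcome of Phase 1.

\begin{proposition}
\label{prop:pseudo}
Assume A1--A6, P1--P3 and A5$^*$. For $\mathbb P$-almost every sequence of populations there are sets $B_N$ of outcomes, with $\Pr(B_N)\to1$, such that for every choice of $\omega_N\in B_N$ the corresponding pseudo-populations and designs $P^*$ form a regular sequence.
\end{proposition}

Let $\widehat F_H^*$ be the H\'ajek estimator computed from the resample, and put
\[
W_N^{H*}=\sqrt n\,(\widehat F_H^*-F^*_{N^*}),\qquad T_N^{H*}=\sqrt n\,\big(\theta(\widehat F_H^*)-\theta(F^*_{N^*})\big).
\]
Given $\omega$, these are just $W_N^H$ and $T_N^H$ for the pseudo-population. Applying Propositions \ref{prop:fclt} and \ref{prop:delta} to the regular sequences of Proposition \ref{prop:pseudo} therefore proves the main theorem of \cite{cmma}.

\begin{proposition}[Proposition 5 in \cite{cmma}]
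\label{prop:main}
Assume A1--A6, P1--P3 and A5$^*$. For $\mathbb P$-almost every sequence of populations there are sets $B_N$, with $\Pr(B_N)\to1$, such that the following statements hold conditionally on $\omega=\omega_N$, for every choice of $\omega_N\in B_N$.
\begin{itemize}
\item[R1.] $W_N^{H*}$ converges weakly, in $\ell^\infty$ and in the Skorokhod space $D[-\infty,+\infty]$, to the centred Gaussian process $W^H$ with kernel \eqref{eq:kernel}.
\item[R2.] For every $\theta$ that is continuously Hadamard differentiable at $F$, $T_N^{H*}$ converges weakly to $\theta'_F(W^H)$.
\end{itemize}
\end{proposition}

Averaging over the pseudo-population gives the ``unconditional'' version.

\begin{corollary}[Proposition 6 in \cite{cmma}]
\label{cor:uncond}
Under the same assumptions, R1 and R2 also hold conditionally on $D$ alone, for $D$ in sets of probability tending to 1.
\end{corollary}

\section{Conclusions}
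\label{sec:conclusions}

The validity of resampling from pseudo-populations has been derived under the assumptions of \cite{cmma}, with convergence in the uniform as well as in the Skorokhod topology. The form \eqref{eq:rej} of the rejective design is used once, in the first lines of the proof of Lemma \ref{lem:signs}. The rest needs only first order inclusion probabilities, sums of independent signs, and general facts on weak convergence. The limiting variance also receives a simple explanation: $2\Gamma(g,g)$ is the limit of the ordinary sum of squared deviations of the numbers $g(y_i)/(\sqrt N\pi_i)$, taken over the units on which two independent samples disagree.

\section*{Appendix}

In Lemmas \ref{lem:signs}--\ref{lem:tight}, $D$ and $D'$ are independent with law $P_R$, $\pi=(\pi_1,\dots,\pi_N)$, and
\[
\Sigma=D+D',\qquad \eta=D-D',\qquad \Delta=\{i:\Sigma_i=1\},\qquad M=|\Delta| .
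\]
Thus $\eta_i=\pm1$ on $\Delta$, $\eta_i=0$ elsewhere, and $\Pr(i\in\Delta)=2\pi_i(1-\pi_i)$. Since $\sum_i\eta_i=0$, $M$ is even. In Lemmas \ref{lem:lln}--\ref{lem:tight}, limits are taken along a regular sequence. A {\em step function} is a finite linear combination of indicators of intervals.

\begin{lemma}
\label{lem:signs}
The pair $(D,D')$ can be defined jointly with a vector $\eps$, which vanishes outside $\Delta$ and whose entries on $\Delta$ are independent fair signs given $\Sigma$, so that the following statements hold.
\begin{itemize}
\item[$(a)$] For every seminorm on $\RR^N$, $E\|D-\pi\|^2\le4E\|\eps\|^2$. In particular, for real constants $a_i$,
\begin{equation}
\operatorname{Var}\Big(\sum_ia_iD_i\Big)\le8\sum_ia_i^2\pi_i .
\label{eq:var}
\end{equation}
\item[$(b)$] If the $b_i$ are functions of $\Sigma$ with $\sum_{i\in\Delta}b_i=0$, then, on the event $M>0$,
\[
E\Big[\Big(\sum_{i\in\Delta}b_i(\eps_i-\eta_i)\Big)^2\,\Big|\,\Sigma\Big]\le\frac2{\sqrt M}\sum_{i\in\Delta}b_i^2 .
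\]
\end{itemize}
\end{lemma}

\begin{proof}[{\bf Proof of Lemma \ref{lem:signs}}]
By \eqref{eq:rej}, the probability of a pair $(D,D')$ of samples of size $n$ is proportional to $\prod_ip_i^{\Sigma_i}(1-p_i)^{2-\Sigma_i}$, which depends only on $\Sigma$. Hence, {\em given $\Sigma$, the vector $\eta$ is uniform among the sign vectors on $\Delta$ with sum zero}.

Fix $\Sigma$. If $M=0$, then $\eps=\eta=0$. Otherwise, draw independent fair signs $\eps_i$, $i\in\Delta$, and let $S$ be their sum. Among the units carrying the majority sign choose uniformly a set $\Lambda$ of $|S|/2$ units, and reverse their signs. The new vector has sum zero and its law is invariant under permutations of $\Delta$, so it is uniform. We may therefore take it as $\eta$, with $D=(\Sigma+\eta)/2$ and $D'=(\Sigma-\eta)/2$. Each unit of $\Delta$ falls in $\Lambda$ with probability
\[
q=\frac{E|S|}{2M}\le\min\Big(\frac1{2\sqrt M},\ \frac14\Big),
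\]
because $E|S|\le\sqrt M$, and $E|S|=1$ when $M=2$.

$(a)$ The construction is invariant under permutations of $\Delta$ and under a global change of sign. These operations act transitively on the possible pairs $(i,\eta)$ with $i\in\Delta$. Hence $\Pr(i\in\Lambda\mid\Sigma,\eta)=q$, that is,
\[
E[\eps\mid\Sigma,\eta]=(1-2q)\,\eta,\qquad 1-2q\ge1/2 .
\]
Moreover $E[\eta\mid D]=D-\pi$. Two applications of Jensen's inequality give
\[
E\|D-\pi\|^2\le E\|\eta\|^2\le4E\|\eps\|^2 .
\]
For $\|v\|=|\sum_ia_iv_i|$ one has $E\|\eps\|^2=\sum_ia_i^2\Pr(i\in\Delta)$, and \eqref{eq:var} follows.

$(b)$ Given $\Sigma$, the variables $\eps_i-\eta_i=2\operatorname{sign}(S)I_{(i\in\Lambda)}$, $i\in\Delta$, are exchangeable. Their squares have mean $4q$, and the product of two distinct ones has a mean $\beta\ge0$. Since $\sum_{i\ne j}b_ib_j=-\sum_ib_i^2$, the conditional expectation equals $(4q-\beta)\sum_ib_i^2\le2M^{-1/2}\sum_ib_i^2$.
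\end{proof}

\begin{lemma}
\label{lem:lln}
For every step function $g$ and $\alpha=0,1,2$, the following limits hold in $L^1$:
\[
\frac1N\sum_{i\in\Delta}\frac{g(y_i)}{\pi_i^{\alpha}}\to2\,\EE\big[\Pi^{1-\alpha}(1-\Pi)g(Y)\big],
\qquad\qquad \frac1N\max_{i}\frac{I_{(i\in\Delta)}}{\pi_i^{2}}\to0 .
\]
\end{lemma}

\begin{proof}[{\bf Proof of Lemma \ref{lem:lln}}]
Assume $|g|\le1$. For $0<\delta<1$ let $R_\delta=N^{-1}\sum_{i\in\Delta,\,\pi_i<\delta}\pi_i^{-2}$. From $\Pr(i\in\Delta)\le2\pi_i$ and \eqref{eq:ui} we get $\lim_{\delta\downarrow0}\limsup_NE[R_\delta]=0$. The second quantity in the lemma is at most $R_\delta+1/(N\delta^2)$, which proves the second limit.

The expectation of the first quantity has the stated limit by \eqref{eq:gc}, so it is enough to consider the centred sum. The units with $\pi_i<\delta$ contribute at most $2E[R_\delta]$ to its $L^1$ norm. Since $I_{(i\in\Delta)}=D_i+D_i'-2D_iD_i'$, the other units contribute
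\[
\sum_ia_i\big(I_{(i\in\Delta)}-2\pi_i(1-\pi_i)\big)
=\sum_ia_i(1-2D_i')(D_i-\pi_i)+\sum_ia_i(1-2\pi_i)(D_i'-\pi_i),
\]
with constants $|a_i|\le1/(N\delta^2)$. By \eqref{eq:var}, applied conditionally on $D'$ for the first sum, each sum on the right has second moment at most $8/(N\delta^4)$. Let $N\to\infty$, and then $\delta\downarrow0$.
\end{proof}

\begin{lemma}
\label{lem:clt}
For every step function $g$, the statistic $T=N^{-1/2}\sum_ig(y_i)(D_i/\pi_i-1)$ converges in law to a centred normal variable with variance $\sigma^2=\Gamma(g,g)$, possibly zero.
\end{lemma}

\begin{proof}[{\bf Proof of Lemma \ref{lem:clt}}]
Let $T'$ be the same statistic computed from $D'$. By Lemma \ref{lem:lln}, $M/N\to2d>0$ in probability, so the event $M=0$ may be ignored. Put $a_i=g(y_i)/(\sqrt N\pi_i)$ and $b_i=a_i-M^{-1}\sum_{j\in\Delta}a_j$. Since $\sum_i\eta_i=0$, we have $T-T'=\sum_{i\in\Delta}b_i\eta_i$. Again by Lemma \ref{lem:lln}, in probability,
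\[
\sum_{i\in\Delta}b_i^2=\sum_{i\in\Delta}a_i^2-\frac NM\Big(\frac1{\sqrt N}\sum_{i\in\Delta}a_i\Big)^2\to2\sigma^2,
\qquad\max_{i\in\Delta}|b_i|\le2\max_{i\in\Delta}|a_i|\to0 .
\]
Lemma \ref{lem:signs}$(b)$ allows $\eta$ to be replaced by $\eps$. Using $\log\cos u=-u^2/2+O(u^4)$, we get for each real $t$
\[
E\big[e^{\ii t(T-T')}\mid\Sigma\big]=\prod_{i\in\Delta}\cos(tb_i)+o_p(1)=e^{-\sigma^2t^2}+o_p(1).
\]
Now $2T=(T+T')+(T-T')$, and $T+T'$ is a function of $\Sigma$. By bounded convergence and the independence of $T$ and $T'$, the characteristic function $\varphi_N$ of $T$ satisfies
\begin{equation}
\varphi_N(2t)=E\Big[e^{\ii t(T+T')}\,E\big[e^{\ii t(T-T')}\mid\Sigma\big]\Big]=\varphi_N(t)^2\,e^{-\sigma^2t^2}+o(1).
\label{eq:double}
\end{equation}
The function $\gamma(t)=e^{-\sigma^2t^2/2}$ satisfies $\gamma(2t)=\gamma(t)^2e^{-\sigma^2t^2}$ exactly. Since $|\varphi_N^2-\gamma^2|\le2|\varphi_N-\gamma|$, it follows from \eqref{eq:double} that $u(t)=\limsup_N|\varphi_N(t)-\gamma(t)|$ obeys $u(2t)\le2u(t)$. On the other hand, $T$ is centred and its variance is bounded, by \eqref{eq:var} and \eqref{eq:gc}. Hence $u(t)\le Ct^2$ for a constant $C$, and
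\[
u(t)\le2^ku(t/2^k)\le Ct^2\,2^{-k}\qquad\text{for all }k\ge1 .
\]
Thus $u=0$, and L\'evy's continuity theorem applies.
\end{proof}

\begin{lemma}
\label{lem:tight}
The process $Z_N(y)=N^{-1/2}\sum_i(D_i/\pi_i-1)I_{(y_i\le y)}$ converges weakly in $\ell^\infty$ to a tight centred Gaussian process $Z$ with covariance kernel $\Gamma(I_{(\cdot\,\le y)},I_{(\cdot\,\le t)})$.
\end{lemma}

\begin{proof}[{\bf Proof of Lemma \ref{lem:tight}}]
The finite-dimensional laws converge, by Lemma \ref{lem:clt} and the Cram\'er--Wold device. The measure $\nu=\EE[\Pi^{-1}I_{(Y\in\,\cdot\,)}]$ is finite. Hence, given $\delta>0$, there are points $-\infty=t_0<\dots<t_r=+\infty$ such that the open intervals $J_l=(t_{l-1},t_l)$ have $\nu(J_l)\le\delta$. Define the seminorm
\[
\|v\|=\max_{1\le l\le r}\ \sup_{y\in J_l}\Big|\frac1{\sqrt N}\sum_{i:\,t_{l-1}<y_i\le y}\frac{v_i}{\pi_i}\Big| .
\]
On each of the cells $[t_{l-1},t_l)$ and $\{+\infty\}$, the oscillation of $Z_N$ is at most $2\|D-\pi\|$.

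Take $v=\eps$, condition on $\Sigma$, and order the units by their $y$-values. The sums belonging to $J_l$ are then partial sums of weighted independent signs, with total variance
\[
V_l=\frac1N\sum_{i\in\Delta}\pi_i^{-2}I_{(y_i\in J_l)} .
\]
The complete sum has fourth moment at most $3V_l^2$. Doob's martingale inequality $E[\max_{k\le m}S_k^4]\le(4/3)^4E[S_m^4]$ therefore gives $E[\|\eps\|^4\mid\Sigma]\le10\sum_lV_l^2$. By Lemma \ref{lem:lln}, each $V_l$ converges in $L^1$ to a constant between $0$ and $2\nu(J_l)$. From Lemma \ref{lem:signs}$(a)$ we conclude that
\[
\limsup_NE\|D-\pi\|^2\le4\limsup_NE\Big[\Big(10\sum_lV_l^2\Big)^{1/2}\Big]\le4\big(40\,\delta\,\nu(\RR)\big)^{1/2}.
\]
Since $\delta$ is arbitrary, Markov's inequality and W1 complete the proof.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:fclt}}]
By \eqref{eq:tv} we may assume $P=P_R$. By \eqref{eq:gc}, $F_N\to F$ uniformly. The identity
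\[
W_N^H(y)=\sqrt{\frac nN}\ \frac{Z_N(y)-F_N(y)Z_N(+\infty)}{1+N^{-1/2}Z_N(+\infty)},
\]
Lemma \ref{lem:tight} and Slutsky's lemma show that $W_N^H$ converges weakly in $\ell^\infty$ to the process $W^H(y)=\sqrt f\,\big(Z(y)-F(y)Z(+\infty)\big)$. Its kernel is \eqref{eq:kernel}, by bilinearity of $\Gamma$. The paths of $W_N^H$ lie in $D[-\infty,+\infty]$, a closed subspace of $\ell^\infty$ on which the Skorokhod topology is weaker than the uniform one. Hence convergence also holds in the Skorokhod space.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:delta}}]
We have $T_N^H=\psi_N(W_N^H)$, where $\psi_N(h)=\sqrt n\,\big(\theta(F_N+h/\sqrt n)-\theta(F_N)\big)$. Since $F_N\to F$ uniformly, \eqref{eq:had} shows that W2 applies with $\psi=\theta'_F$.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:pseudo}}]
Fix a regular sequence of populations for which P1--P3 and A5$^*$ hold, and for which $\mu_N(g\wedge m)\to\mu(g\wedge m)$ for all $g\in\GG$ and all integers $m\ge1$. Almost every sequence has these properties. Put
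\[
H_N(g)=\frac1N\sum_i\frac{D_i}{\pi_i}\,g(y_i,x_i),\qquad L_N(g)=\frac1N\sum_iN_i^*\,g(y_i,x_i).
\]
Then $E_P[H_N(g)]=\mu_N(g)$, and $E[L_N(g)\mid D]=K_{1N}H_N(g)$ by P1. We claim that $L_N(g)\to\mu(g)$ in probability for each $g\in\GG$.

Consider first $h=g\wedge m$. Under $P_R$, $H_N(h)$ has mean $\mu_N(h)$ and, by \eqref{eq:var} and \eqref{eq:gc}, variance at most $8m^2N^{-2}\sum_i\pi_i^{-1}\to0$. Hence $H_N(h)\to\mu(h)$ in probability under $P_R$, and by \eqref{eq:tv} under $P$ as well. In particular $H_N(1)\to1$. From P2 and P3,
\[
\operatorname{Var}(L_N(h)\mid D)\le\frac{m^2}N\big(K_{2N}H_N(1)+K_{3N}H_N(1)^2\big)\to0\quad\text{in probability}.
\]
Chebyshev's inequality, conditionally on $D$, gives $L_N(h)\to\mu(h)$ in probability. For the non-negative remainder $g-h$ and $\delta>0$, Markov's inequality gives
\[
\Pr\big(L_N(g-h)>\delta\big)\le\Pr(K_{1N}>2)+\frac{2\mu_N(g-h)}\delta\to\frac{2\mu(g-h)}\delta .
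\]
Since $\mu(g-g\wedge m)\to0$ as $m\to\infty$, the claim follows.

Enumerate $\GG$ as $g_1,g_2,\dots$, and set
\[
\rho_N=d_H(P^*,P_R^*)+\sum_{j\ge1}2^{-j}\min\big(1,\,|L_N(g_j)-\mu(g_j)|\big),
\]
with $\rho_N=\infty$ where $P^*$ is not defined. By the claim and A5$^*$, $\rho_N\to0$ in probability. So there are numbers $\delta_N\to0$ such that the sets $B_N=\{\rho_N\le\delta_N\}$ have probability tending to 1. Along any choice of $\omega_N\in B_N$ we have $d_H(P^*,P_R^*)\to0$ and $N^*/N=L_N(1)\to1$, whence $N^*\to\infty$ and $n/N^*\to f$. The average of $g\in\GG$ over the pseudo-population is $L_N(g)/L_N(1)$, which tends to $\mu(g)$. The sequence is therefore regular.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:uncond}}]
Set $W_N^{H*}=0$ and $T_N^{H*}=0$ where $P^*$ is not defined, and let $\psi$ be a bounded continuous real function. Since the choice of $\omega_N\in B_N$ in Proposition \ref{prop:main} is arbitrary,
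\[
\sup_{\omega\in B_N}\big|E[\psi(W_N^{H*})\mid\omega]-E[\psi(W^H)]\big|\to0 .
\]
By Markov's inequality, the set of samples $D$ with $\Pr(B_N^c\mid D)\le\Pr(B_N^c)^{1/2}$ has probability tending to 1. Uniformly on this set, $E[\psi(W_N^{H*})\mid D]\to E[\psi(W^H)]$. The same argument applies to $T_N^{H*}$.
\end{proof}

\end{document}
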